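\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Competing Risks Regression without a Model for Dropout or the Competing Causes: Selection Thresholds and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a competing risks study, a competing event hides the time at which the subject would have dropped out. Regression methods for a cumulative incidence function therefore model either the dropout, as in Fine--Gray weighting, or all the other causes, as in joint likelihood analysis. We determine what can be learned in a semiparametric transformation model when neither is modeled. With $d$ covariates, examinations $\delta$ apart, and causes missing with probability at most $\mu$, the smallest selectable coefficient has order $\min\{(\log d/n)^{2/5},(\log d/(n\delta))^{1/2}\}+\mu$. A short sequence of convex programs based on the early events attains this threshold. For right-censored data with complete causes, fixed $d$, and unmodeled functions that are $s$-H\"older in the covariates, the minimax estimation rate is $n^{-(2d+8s)/(5d+12s)}$ for $s\le d/4$. Root-$n$ estimation is possible exactly when $s\ge d/4$. For a fixed examination schedule and no smoothness, we find the exact local minimax risk. It is attained by discarding every examination after the first.
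\end{abstract}

\section{Introduction}\label{sec:intro}

Many cohort studies examine their subjects periodically until a failure is found or the subject drops out. The failure time is then interval-censored, and the failure may be due to one of several competing causes. In an HIV cohort, for example, a periodic blood test may reveal infection with one of two viral subtypes. A central task is to find the covariates that affect the cumulative incidence function (CIF) of a given cause, and to estimate their effects.

A model for that CIF does not by itself yield a likelihood. The first remedy is to model the censoring. \citet{FG} weighted the subjects with competing events by an estimate of the censoring distribution. \citet{He} let the weights depend on covariates through a Cox model, and \citet{Sch26} treated a mixture of administrative and random censoring. Variable selection with such weights was developed by \citet{Fu}, \citet{Hou} and \citet{Kaw}.

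The second remedy is to model the CIFs of all causes. \citet{ML} did so for right-censored data, and \citet{Li}, \citet{Bak} and \citet{MLZ} for interval-censored data. \citet{Mah} combined the joint likelihood with the broken adaptive ridge (BAR) penalty, allowing for missing causes. One of their stated aims is to dispense with a censoring model. The joint analysis, however, replaces that model by a transformation model for every other cause, and \citet{Bon} showed how restrictive such simultaneous models are.

This raises the question of whether both auxiliary models can be avoided, and at what price. The closest theory is discouraging. \citet{RR} showed that the mean of an outcome missing at random has no uniformly consistent estimator if neither the outcome nor the missingness is modeled. When both are $s$-H\"older in $d$ covariates, \citet{R08,R09} obtained the rate $n^{-4s/(4s+d)}$ for $s<d/4$. This exponent tends to zero with $s/d$. To our knowledge, no corresponding result is available for CIF regression.

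We answer the question for the transformation models of \citet{Mah}, with time-invariant covariates and a common examination schedule. Right censoring is included as the case of continuous examination. There are three results.
\begin{itemize}
\item[1.] We find the order of the smallest coefficient that can be selected, with $d$ possibly far larger than $n$. For right-censored data with complete causes it is $(\log d/n)^{2/5}$, in place of the familiar $(\log d/n)^{1/2}$. Consistent selection thus needs neither auxiliary model. A fixed fraction of missing causes, on the other hand, makes small effects undetectable at every sample size.
\item[2.] We find the minimax estimation rate for every H\"older smoothness $s$ of the unmodeled functions and every spacing of the examinations. The bounds match without logarithmic factors. For right-censored data the exponent increases from $2/5$ at $s=0$ to $1/2$ at $s=d/4$.
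\item[3.] For a fixed schedule, we find the exact local asymptotic minimax risk. It equals that of the current status data from the first examination.
\end{itemize}

The exponent $2/5$ has a simple source. A dropout before time $b$ is hidden only if a failure precedes it, and this has probability $O(b^2)$. An analysis confined to $[0,b]$ can therefore have bias $O(b^2)$ and standard error $O\{(nb)^{-1/2}\}$. The lower bounds rest on a construction that cancels a coefficient of size $b^2$ exactly, at all times after $b$.

Several ingredients come from earlier work. The subdistribution and cause-specific hazards are known to agree at time zero \citep[see][]{Put}, and estimation from very short durations is used in mixed Weibull models \citep{Hon,Ish}. Our loss function is a form of direct binomial regression \citep{Sch08} with a life-table exposure, and our penalty iteration is that of \citet{Zh}. The estimator for smooth functions uses higher-order $U$-statistics as in \citet{R08}, at two resolutions as in \citet{KP}. The random-sign priors follow \citet{BM}, \citet{RR} and \citet{R09}.

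Section~\ref{sec:model} describes the data and the model, and Section~\ref{sec:alg} gives the selection procedure. Section~\ref{sec:theory} states the conditions and the theorems. Section~\ref{sec:disc} contains a discussion. All proofs are in the Appendix.

\section{Data and Model}\label{sec:model}

We observe $n$ independent and identically distributed subjects over the period $[0,1]$. Let $T$ be the failure time, $D$ its cause, $T_0$ the dropout time and $Z$ a $d$-vector of covariates. Write $X=(1,Z^\top)^\top$ and $x=(1,z^\top)^\top$. The cause of interest is labeled 1, and the other causes are pooled as cause 2. Pooling loses no generality: our estimators use only pooled data, and in the lower bounds cause 2 can be split at random. Define
\[
F_k(t|z)=P(T\le t,D=k\mid Z=z),\quad k=1,2,\qquad F_0(t|z)=P(T_0\le t\mid Z=z),
\]
with densities $f_1,f_2,f_0$, and put $S=1-F_1-F_2$ and $R=1-F_0$. We often omit $z$. The only regression model that we impose is
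\begin{equation}\label{model}
F_1(t|z)=g\{\Lambda(t)e^{\beta^\top z}\},\qquad g=1-e^{-G},
\end{equation}
with $G$ known and $\Lambda$ unknown. The choice $G(y)=y$ gives the Fine--Gray model, and $G(y)=r^{-1}\log(1+ry)$ gives the logarithmic class.

Examinations are scheduled at $\delta,2\delta,\ldots,1$, where $1/\delta$ is an integer. We also allow $\delta=0$, meaning that every $t\in(0,1]$ is an examination time. This case is ordinary right censoring. Let $t^+$ be the first examination time at or after $t$, and let $t^-=t^+-\delta$. A subject attends the examination at $t$ if $T_0>t$ and no failure was found earlier. Besides $Z$, we observe one of three outcomes:
\begin{itemize}
\item[1.] A failure is detected at $T^+$, if $T\le 1$ and $T^+<T_0$. Its cause is recorded with probability $\pi(T^+,Z)$, given $(T,D,T_0,Z)$.
\item[2.] A dropout is noticed at $T_0^+$, if $T_0\le 1$ and $T>T_0^-$.
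\item[3.] The subject completes the study without failure.
\end{itemize}
We assume that $T_0$ is independent of $(T,D)$ given $Z$. Before any cause is deleted, the conditional law of the dropouts and failures is then the image under $t\mapsto t^+$ of the densities
\begin{equation}\label{obs}
h_0(t)=S(t^-)f_0(t),\qquad h_k(t)=R(t^+)f_k(t),\quad k=1,2.
\end{equation}
These are the data that enter the joint likelihood of \citet{MLZ} and \citet{Mah}. If $T_0$ were also recorded after a failure and no cause were missing, subjects with competing events could be kept at risk until $T_0$, and our problem would not arise.

\section{Variable Selection Based on Early Events}\label{sec:alg}

Let $\mu$ be an upper bound on $1-\pi$, and let $M$ be the constant in the conditions of Section~\ref{sec:theory}. With $1/0=\infty$, define
\begin{equation}\label{rho}
\kappa=\frac{\log d}{n},\qquad \rho=\min\Big\{\kappa^{2/5},\sqrt{\kappa/\delta}\Big\}+\mu .
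\end{equation}
Put $\gamma_t(y)=g(te^y)/t$. At an examination time $b$, model \eqref{model} reads $F_1(b|Z)=b\gamma_b(X^\top\theta_0)$, where $\theta_0=(\log\{\Lambda(b)/b\},\beta^\top)^\top$. Coordinates are indexed by $0,\ldots,d$. The parameter space is $\Theta=\{\theta:\|\theta\|_1\le M+\log M+1\}$.

\begin{itemize}
\item[\textit{Step 1.}] Set the horizon $b=(\kappa^{1/5})^+$. Nothing observed after $b$ is used.
\item[\textit{Step 2.}] In the first half of the sample, take the failures recorded as cause 1 by time $b$. Let $\wh W$ be the empirical distribution function of their detection times, with $\wh W=0$ if there are none.
\item[\textit{Step 3.}] For a subject in the second half, let $N=1$ if a failure is recorded as cause 1 by time $b$, and $N=0$ otherwise. Let $V=\wh W(t^-)$ if a dropout is noticed at an examination $t\le b$, and $V=1$ otherwise. With $\Pn$ the average over this half and $\Gamma'=\gamma_b$, form the convex loss
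\[
L(\theta)=\Pn\{V\,\Gamma(X^\top\theta)-b^{-1}N X^\top\theta\}.
\]
\item[\textit{Step 4.}] Let $\tau=C_\tau\rho$ for a constant $C_\tau$, and let $\cA_0=\{1,\ldots,d\}$. For $m=1,\ldots,\lceil\log d\rceil+1$, compute
\[
\theta^{(m)}\in\arg\min_{\theta\in\Theta}\Big\{L(\theta)+\tau\sum_{j\in\cA_{m-1}}|\theta_j|\Big\},\qquad
\cA_m=\{j\ge1:|\theta_j^{(m)}|\le C_\tau\tau\}.
\]
The last $d$ coordinates of the final iterate form $\wh\beta$.
\end{itemize}
Like BAR, Step 4 reweights a convex penalty to imitate the $L_0$ penalty. We use this reweighting because it terminates after finitely many steps.

\section{The Minimax Properties of the Proposed Estimators}\label{sec:theory}

Let $\|f\|_{C^s}$ be the H\"older norm of order $s$ on $[-1,1]^d$, based on derivatives up to order $\lceil s\rceil-1$. For $s=0$ it is the supremum norm, and no continuity is required. We use the following conditions.
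\begin{itemize}
\item[C1.] $G$ is infinitely differentiable on $[0,\infty)$, with $G(0)=0$ and $G'>0$. Also $\|\beta\|_1\le M$, and $\Lambda$ is absolutely continuous with $\Lambda(0)=0$ and $M^{-1}\le\Lambda'\le M$.
\item[C2.] $Z\in[-1,1]^d$. For every unit vector $v$, $E(v^\top X)^2\ge M^{-1}$ and $E\exp\{(v^\top X)^2/M\}\le2$.
\item[C3.] $T_0$ is independent of $(T,D)$ given $Z$. Moreover, $f_0,f_2\le M$ on $[0,1]$ and $R(1|z)\ge M^{-1}$.
\item[C4.] $\pi\ge1-\mu$, where $0\le\mu\le1/2$.
\item[C5.] $Z$ has an unknown density $p\ge M^{-1}$ on $[-1,1]^d$ with $\|p\|_{C^d}\le M$. For all $t\le1$ and $k=0,2$, $\|f_k(t|\cdot)\|_{C^s}\le M$.
\end{itemize}
Let $\cP$ be the set of laws satisfying \eqref{model} and (C1)--(C4). Let $\cP_s$ be the set of those with $\pi=1$ that also satisfy (C5). In the lower bounds, $M$ exceeds a number that depends only on $G$, and on $(d,s)$ when (C5) is used.

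In $\cP$, the dropout, the competing causes and the missingness may depend on all the covariates in any measurable way. Condition (C5) adds smoothness in $z$ but none in $t$.

\begin{theorem}\label{thm1}
\textbf{(Selection threshold)} There are positive constants $c_1,C_1,C_\tau$, depending only on $G$ and $M$, such that the following hold whenever $d\ge8$ and $\rho\le c_1$.
\begin{itemize}
\item[(i).] Let $P\in\cP$ have all its nonzero coefficients at least $C_1\rho$ in absolute value. With probability at least $1-1/d$, the estimator $\wh\beta$ has the same support as $\beta$, and $\|\wh\beta-\beta\|_\infty\le C_1\rho$.
\item[(ii).] Every selection rule returns a wrong support with probability at least $1/2$ under some $P\in\cP$ whose only nonzero coefficient equals $c_1\rho$.
\end{itemize}
\end{theorem}

Part (i) needs no irrepresentability condition, and no sparsity beyond what $\|\beta\|_1\le M$ implies. Part (ii) covers every penalty, BAR included, applied to any weighted or joint likelihood.

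\begin{theorem}\label{thm2}
\textbf{(Minimax rate)} Fix $d\ge1$ and $s\ge0$, and define
\[
\nu=\min\Big\{\frac12,\ \frac{2d+8s}{5d+12s}\Big\},\qquad r_n=\min\{n^{-\nu},(n\delta)^{-1/2}\}.
\]
The following hold with constants that do not depend on $n$ or $\delta$.
\begin{itemize}
\item[(i).] For every $\varepsilon>0$ there are a constant $C$ and an estimator $\widetilde\beta$ such that $\sup_{P\in\cP_s}P(\|\widetilde\beta-\beta\|>Cr_n)\le\varepsilon$.
\item[(ii).] There is $c>0$ such that every estimator $\widetilde\beta$ satisfies $\sup_{P\in\cP_s}P(\|\widetilde\beta-\beta\|\ge cr_n)\ge1/4$.
\end{itemize}
In particular, for right-censored data, root-$n$ estimation over $\cP_s$ is possible if and only if $s\ge d/4$.
\end{theorem}

For fixed $\delta>0$ the rate is $n^{-1/2}$, and we can ask for the exact constant. Among the subjects who attend the first examination, the indicator of a cause 1 failure follows a binary regression with success probability $F_\theta(Z)=g(\delta e^{X^\top\theta})$. Its true parameter is $\theta_0$, taken with $b=\delta$, and its information per enrolled subject is
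\[
\mathcal I=E\bigg[R(\delta|Z)\,\frac{\nabla_\theta F_\theta\,\nabla_\theta F_\theta^\top}{F_\theta(1-F_\theta)}\bigg]_{\theta=\theta_0}.
\]

\begin{theorem}\label{thm3}
\textbf{(Only the first examination counts)} Fix $d$ and $\delta>0$, and let $\mu=0$. Let $P_0\in\cP$ be such that $Z_1$ has a continuous distribution and $f_0$, $f_2$ and $S(1|\cdot)$ are bounded away from zero. Let $\Sigma$ be the $\beta$-block of $\mathcal I^{-1}$ under $P_0$.

Take $\epsilon_n\to0$ with $n^{1/4}\epsilon_n\to\infty$. Let $\cN_n$ consist of the laws of Section~\ref{sec:model} that have $\pi=1$, the covariate distribution of $P_0$, and $\beta,\Lambda',f_0,f_2$ uniformly within $\epsilon_n$ of their values under $P_0$. Then, for every bounded, continuous, bowl-shaped loss $\ell$,
\[
\lim_{n\to\infty}\ \inf_{\widetilde\beta}\ \sup_{P\in\cN_n}E_P\,\ell\{\sqrt n(\widetilde\beta-\beta)\}=E\,\ell\{N(0,\Sigma)\}.
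\]
The limit is attained by the maximum likelihood estimator in the binary regression above.
\end{theorem}

The central law $P_0$ may satisfy both auxiliary models exactly. Vanishingly small departures from them already remove all the information in the later examinations.

Since $\mathcal I$ has order $\delta$, the variance $\Sigma$ grows in proportion to the number of examinations. This is not a contradiction, because the data from a fine schedule do not determine those from a coarse one. A subject whose failure is found early is never seen to attend or miss a later examination.

\section{Discussion and Concluding Remarks}\label{sec:disc}

We have determined what the auxiliary models of competing risks regression contribute. When causes are complete, they are not needed for consistent estimation or selection. Under right censoring they improve the rate from $n^{-2/5}$ to $n^{-1/2}$, and $d/4$ derivatives in the covariates achieve the same. Under a fixed schedule, every first-order gain from the later examinations rests on some assumption about the dropout or the other causes. When a fixed fraction of the causes may be missing, even at random, a further assumption is needed for uniform consistency. This last finding supports a joint analysis such as that of \citet{Mah}.

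Our upper bounds require that the cause of interest can occur from the start of follow-up, which is the lower bound on $\Lambda'$ in (C1). The tuning depends on $M$, $\mu$ and $s$, and we have not studied data-driven tuning or finite-sample performance. We also do not cover subject-specific examination times or time-varying covariates, both of which \citet{Mah} allow.

\section*{Appendix: Proofs of Theorems \ref{thm1}--\ref{thm3}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $G$ and $M$. For Theorem~\ref{thm2} they may also depend on $(d,s)$, and for Theorem~\ref{thm3} on $(P_0,\delta)$. The norm of a signed measure is its total variation. By (C1), uniformly in $t\in(0,1]$ and $|y|\le M+\log M+1$,
\begin{equation}\label{gam}
c\le\gamma_t(y)\le C,\qquad c\le\gamma_t'(y)\le C,\qquad|\gamma_t''(y)|\le C .
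\end{equation}
We need five lemmas. The first three serve the upper bounds and the last two the lower bounds.

\begin{lemma}\label{lem1}
In the setting of Theorem~\ref{thm1}, let $\zeta=V\gamma_b(X^\top\theta_0)-N/b$. If $c_1$ is small, then with probability at least $1-1/(2d)$ the first half of the sample is such that, conditionally on it,
\[
|E(\zeta|Z)|\le C\rho,\qquad E(|\zeta|^m|Z)\le C^mb^{1-m}\quad(m\ge2).
\]
\end{lemma}

\begin{proof}
We have $b\ge\max(\delta,\kappa^{1/5})$. If $\delta\ge\kappa^{1/5}$ then $b^-=0$, and otherwise $bb^-\le2\kappa^{2/5}$. Hence
\begin{equation}\label{bal}
\sqrt{\kappa/b}+\mu\le\rho,\qquad bb^-\le2\rho .
\end{equation}
Let $W(t)=\Lambda(t)/\Lambda(b)\le Ct/b$ for $t\le b$. Since $g(y)/y$ is smooth and positive, $F_1(t|z)=F_1(b|z)W(t)\{1+O(b)\}$.

The probability that a cause 1 failure is recorded by an examination $t\le b$ is at least $ct$, and it equals $\Lambda(t)g'(0)E(e^{\beta^\top Z})\{1+O(b+\mu)\}$. The detection times in Step 2 therefore have distribution function $W(t)+O(t+\mu)$ at the examination times. Their number is at least $cnb$ with probability at least $1-e^{-cnb}$, and $nb\ge\rho^{-2}\log d$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with the stated probability,
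\[
|\wh W(t)-W(t)|\le C(t+\rho)\quad\text{for $t=0$ and all examination times $t\le b$.}
\]

A subject who drops out at $u\le b$ has a detected failure exactly when $T\le u^-$. Together with \eqref{obs}, this gives
\begin{align*}
E(N|Z)&=F_1(b)R(b)+\int_0^bF_1(u^-)f_0(u)\,du+O(\mu b),\\
E(V|Z)&=1-\int_0^b\{1-\wh W(u^-)\}S(u^-)f_0(u)\,du .
\end{align*}
Up to $O(\mu b)$, the difference $E(N|Z)-F_1(b)E(V|Z)=-bE(\zeta|Z)$ thus equals
\[
\int_0^b\Big[F_1(u^-)-F_1(b)\wh W(u^-)-F_1(b)\{1-\wh W(u^-)\}\{1-S(u^-)\}\Big]f_0(u)\,du .
\]
The bracket is $O\{b(b^-+\rho)\}$, so the first claim follows from \eqref{bal}. The second follows from $|\zeta|\le C+N/b$ and $E(N|Z)\le Cb$.
\end{proof}

To exploit smoothness, we expand the dropout distribution as a power series in the observed law. Fix an examination time $b$. Let $\cE$ be the set of pairs formed by an examination time $t\le b$ and one of the labels ``dropout'' and ``failure''. Given $Z=z$, let $H_z$ be the law of the observed outcome $O$, restricted to $\cE$. Let $Y_z$ be the measure on $\cE$ whose dropout part $Y_z^0$ is the law of $T_0^+$ on $(0,b]$, and whose failure part is the law of $T^+$ on $(0,b]$. Write $[o]$ for the unit mass at $o\in\cE$, with $[o]=0$ for $o\notin\cE$.

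\begin{lemma}\label{lem2}
There are known signed measures $\Phi_m([o_1],\ldots,[o_m])$ on $\cE$, symmetric in $o_1,\ldots,o_m$ and of norm at most $4^{m-1}$, with $\Phi_1([o])=[o]$, whose $m$-linear extensions satisfy $Y_z=\sum_{m\ge1}\Phi_m(H_z,\ldots,H_z)$ whenever $b\le c$.
\end{lemma}

\begin{proof}
If both $T_0$ and $T$ are at most $b$, exactly one of the two events is hidden. It is the dropout if $T^+<T_0^+$, and the failure otherwise. If only one of them is at most $b$, that event is observed.

For signed measures $Y,Y'$ on $\cE$, take the product of the dropout part of $Y$ and the failure part of $Y'$. Let $Y*Y'$ be its image under the map that sends a pair to its hidden member. Then $\|Y*Y'\|\le\|Y\|\|Y'\|$, and conditional independence gives
\[
Y_z=H_z+Y_z*Y_z .
\]
This equation has at most one solution of norm below $1/2$, and $\|H_z\|\le\|Y_z\|\le Cb$. Define recursively
\[
\Phi_m(H_1,\ldots,H_m)=\sum_{j=1}^{m-1}\Phi_j(H_1,\ldots,H_j)*\Phi_{m-j}(H_{j+1},\ldots,H_m).
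\]
The norm of $\Phi_m$ is at most the $(m-1)$th Catalan number, hence at most $4^{m-1}$. For small $b$ the series converges, has norm below $1/2$ and solves the equation. Symmetrizing each $\Phi_m$ completes the proof.
\end{proof}

Put $b_n=n^{2\nu-1}$, so that $r_n=\{n\max(\delta,b_n)\}^{-1/2}$. With $\alpha=s/d$,
\begin{equation}\label{bn}
b_n=n^{-(1-4\alpha)/(5+12\alpha)}\qquad\text{if }\alpha\le1/4 .
\end{equation}

\begin{lemma}\label{lem3}
Let $P\in\cP_s$ with $s\le d/4$, let $b\le cb_n$, and let $n$ be large. Put $\cY(do,dz)=Y_z(do)p(z)\,dz$. There are a signed measure $\wh\cY$ computed from the data, and an event $\cG$ whose probability tends to one uniformly, such that
\[
E\big(\|\wh\cY\|1_{\cG}\big)\le Cb,\qquad E\Big(\Big|\int\phi\,d(\wh\cY-\cY)\Big|1_{\cG}\Big)\le C(nb)^{-1/2}
\]
for every function $\phi(o,z)$ with $\sup_o\|\phi(o,\cdot)\|_{C^s}\le1$.
\end{lemma}

\begin{proof}
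\emph{Construction.} For $k$ a power of $2^d$, divide $[-1,1]^d$ into $k$ equal cubes. Let $\Pi_k$ be the $L_2(dz)$ projection onto the piecewise polynomials of degree at most $d$. Its kernel $\Pi_k(z,z')$ is bounded by $Ck$ and vanishes unless $z$ and $z'$ share a cube. For $0\le r\le d$, $\|f-\Pi_kf\|_\infty$ is at most $Ck^{-r/d}$ times the largest $C^r$ norm of $f$ on a cube. Choose
\[
k_0\asymp n^{1/2},\qquad k_1\asymp n^{3/4},\qquad k_2\asymp n/b^3 .
\]
Use half of the sample to form $\wh p(z)$, the average of $\Pi_{k_0}(z,Z_i)$. From the other half take disjoint folds $j=1,\ldots,m_n=\lceil\log n\rceil$, of sizes $n_j=\lfloor n/(4j^2)\rfloor$. Define measures on $\cE$ by
\[
U_{j,k}(z)=\frac1{n_j}\sum_{i\in\text{fold }j}\Pi_k(z,Z_i)[O_i],\qquad U_j=U_{j,k_1},\qquad U_j'=U_{j,k_2}-U_{j,k_1}.
\]
Let $\wh\cY_1$ be the empirical measure of the $(O_i,Z_i)$, restricted to $O_i\in\cE$. For $m\ge2$, let
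\begin{align*}
\wh\cY_m=\wh p^{\,1-m}\Big\{&\Phi_m(U_1,\ldots,U_m)+m\,\Phi_m(U_1',U_2,\ldots,U_m)\\
&+\tbinom m2\Phi_m(U_1',U_2',U_3,\ldots,U_m)\Big\}\,dz .
\end{align*}
Set $\wh\cY=\sum_{m\le m_n}\wh\cY_m$ if $\inf\wh p>0$, and $\wh\cY=0$ otherwise.

Let $\cG=\{\|\wh p-\Pi_{k_0}p\|_\infty\le n^{-1/5}\}$. Bernstein's inequality for the polynomial coefficients gives $P(\cG^c)\le Ck_0\exp(-cn^{1/10})$. On $\cG$ we have $\wh p\ge1/(2M)$. On each cube, $\wh p$ differs from a Taylor polynomial of $p$ by a polynomial of size $O(n^{-1/5})$. By scaling, the $C^s$ norm of this difference is $O(k_0^\alpha n^{-1/5})=o(1)$. Thus $\wh p^{\,1-m}$ has $C^s$ norm at most $C^m$ on each cube.

Until the last step, we condition on the first half of the sample and assume $\cG$. Since the folds are independent and $E\|U_{j,k}(z)\|\le Cb$, we have $E\|\wh\cY_m\|\le(Cb)^m$ for $m\ge2$. Unconditionally, $E\|\wh\cY_1\|\le Cb$. This proves the first claim.

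\emph{Variance.} Let $\phi_m(o_1,\ldots,o_m,z)$ be the integral of $\phi(\cdot,z)$ against $\Phi_m([o_1],\ldots,[o_m])$. It is symmetric in the $o_j$ and has $C^s$ norm at most $4^m$ in $z$. For $m\ge2$, $\int\phi\,d\wh\cY_m$ is a linear combination of $m$-sample $U$-statistics, with absolute coefficients summing to $O(m^2)$. Their kernels have the form
\[
K=\prod_{j=1}^m1(O_j\in\cE)\int\phi_m(O_1,\ldots,O_m,z)\,\wh p(z)^{1-m}\prod_{j=1}^m\Pi_{k(j)}(z,Z_j)\,dz ,
\]
where $k(1),k(2)\in\{k_1,k_2\}$ and $k(j)=k_1$ for $j\ge3$.

For a nonempty $I\subset\{1,\ldots,m\}$, the conditional mean of $K$ given the arguments in $I$ is bounded in absolute value by
\[
C^mb^{m-|I|}\int\prod_{j\in I}k(j)\,1\{O_j\in\cE,\ Z_j\text{ and }z\text{ share one of the $k(j)$ cubes}\}\,dz .
\]
Write its square as a double integral over $(z,z')$. Only pairs that share a cube of the finest partition contribute. The second moment is therefore at most $C^mb^{2m-|I|}\prod_Ik(j)/\max_Ik(j)$. By the Hoeffding decomposition, the variance of the $U$-statistic is at most
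\[
C^mb^m\sum_{I\ne\emptyset}\frac1{\max_Ik(j)}\prod_{j\in I}\frac{k(j)}{n_j}.
\]
An index that attains the maximum contributes $1/n_j\le Cm^2/n$. At most one other index has $k(j)=k_2$, and it contributes $Ck_2/n$. All other factors are at most one. Hence
\begin{equation}\label{var}
\operatorname{Var}\Big(\int\phi\,d\wh\cY_m\Big)\le C^mb^mk_2/n^2\le C(Cb)^{m-2}(nb)^{-1}.
\end{equation}

\emph{Bias.} Let $\sigma$ be the measure on $\cE$ that gives each label the image of Lebesgue measure on $(0,b]$ under $t\mapsto t^+$. Its mass is $2b$. By \eqref{obs} and (C5), $p(z)H_z(do)=\psi(o,z)\sigma(do)$ with $\sup_o\|\psi(o,\cdot)\|_{C^s}\le C$. Let $\psi_l=\Pi_{k_l}\psi$. By the symmetry of $\phi_m$,
\[
E\int\phi\,d\wh\cY_m=\iint\phi_m\,\wh p^{\,1-m}\sum_{|I|\le2}\ \prod_{j\in I}(\psi_2-\psi_1)(o_j,z)\prod_{j\notin I}\psi_1(o_j,z)\,dz\,d\sigma^m .
\]
Adding the sets with $|I|\ge3$ turns the sum into $\prod_j\psi_2(o_j,z)$. This changes nothing if $m=2$, and changes the integral by at most $(Cb)^mk_1^{-3\alpha}$ if $m\ge3$.

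Next substitute $\psi_2=\psi-(\psi-\psi_2)$ and expand. The terms with at least two factors $\psi-\psi_2$ contribute at most $(Cb)^mk_2^{-2\alpha}$. In a term with exactly one such factor, that factor is orthogonal to the range of $\Pi_{k_2}$, and its cofactor has $C^s$ norm at most $C^m$ on each cube. These terms obey the same bound. We are left with
\begin{equation}\label{left}
\iint\phi_m\,\wh p^{\,1-m}\prod_j\psi(o_j,z)\,dz\,d\sigma^m .
\end{equation}
Summed over $m$, the errors so far are at most $C(b^2k_2^{-2\alpha}+b^3k_1^{-3\alpha})$.

Both terms are $O\{(nb)^{-1/2}\}$. For the first, this amounts to $b^{5+12\alpha}\le n^{4\alpha-1}$, which holds by \eqref{bn}. For the second, it suffices that $b_n^7n^{1-9\alpha/2}\le1$. By \eqref{bn} this is equivalent to $108\alpha^2-35\alpha+4\ge0$, which holds because the discriminant is negative.

\emph{The density estimate.} By Lemma~\ref{lem2}, $\int\phi\,d\cY$ is the sum over $m\ge1$ of \eqref{left} with $p$ in place of $\wh p$. On $\cG$,
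\[
|\wh p^{\,1-m}-p^{1-m}-(1-m)p^{-m}(\wh p-p)|\le C^m(\wh p-p)^2 .
\]
Since $\|p-\Pi_{k_0}p\|_\infty\le C/k_0$, we have $E\int(\wh p-p)^2\le Cn^{-1/2}$, and $E|\int f(\wh p-p)|\le C\|f\|_\infty n^{-1/2}$ for every fixed $f$. Replacing $\wh p$ by $p$ in \eqref{left} therefore costs at most $(Cb)^mn^{-1/2}$ in mean absolute value on $\cG$.

Finally, the term $m=1$ is estimated without bias and with variance at most $Cb/n$. The terms $m>m_n$ sum to at most $1/n$ once $Cb\le1/e$. Adding these bounds to the square roots of \eqref{var} proves the second claim.
\end{proof}

We turn to the construction behind the lower bounds. Choose $\lambda_0>0$ with $g(e\lambda_0)\le1/8$. For $|\eta|\le1$, let $F^\eta(t)=g(e^\eta\lambda_0t)$, with density $f^\eta$, and let $S^\eta=1-2F^\eta$. The number $\eta$ will be the value of $\beta^\top z$. Let $P_*$ be the law of the observed outcome when $F_1=F_2=F^0$, $R(t)=R_*(t)=1-t/2$ and $\pi=1$. Its densities \eqref{obs} and its completion probability are bounded away from zero. Consequently,
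\begin{equation}\label{par}
\text{the law with $F_1=F_2=F^\eta$ and $R=R_*$ has $\chi^2$-divergence $O(\eta^2)$ from $P_*$.}
\end{equation}
For $t\in[\delta,1]$ define
\[
Q_\eta(t)=\int_0^1f^0(t-\delta v)\,dv\Big/\int_0^1f^\eta(t-\delta v)\,dv .
\]
Then $Q_0=1$, and every derivative of $Q$ in $(t,\eta)$ is bounded uniformly in $\delta$.

Let $b<1$ be such that $b/2$ is an examination time, and let $a>0$. Put $B(t)=a\min(t,b/2)$. On $[0,b/2]$ set $\bar R=R_*$ and $A=0$. For $t\ge b/2$ set
\begin{align*}
\bar R(t)&=R_*(t)\big[1+\min(2t/b-1,1)\{Q_\eta(t)-1\}\big],\\
A(t)&=\frac2{ab}\int_{b/2}^t\{S^\eta(u^-)\bar R'(u)-S^0(u^-)R_*'(u)\}\,du .
\end{align*}
For real $w$, let $P_{\eta,w}$ be the law of the observed outcome when
\begin{equation}\label{alt}
F_1=F^\eta,\qquad F_2=F^\eta+wB,\qquad R=\bar R+wA,\qquad\pi=1 .
\end{equation}

\begin{lemma}\label{lem4}
Fix $\bar w\ge1$, on which the constants may depend. If $a\le c$, $|\eta|\le a^2b^2$ and $|w|\le\bar w$, then \eqref{alt} defines distributions that satisfy the bounds in (C3). Moreover:
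\begin{itemize}
\item[(i).] $\chi^2(P_{\eta,w},P_*)\le Ca^2b$.
\item[(ii).] If $w$ is random with mean zero and variance one, then $\chi^2(EP_{\eta,w},P_*)\le Cb\eta^2$.
\item[(iii).] If $\eta=a^2b^2z_1$ and $w=\omega(z)$, then $f_0(t|\cdot)-1/2$ and $f_2(t|\cdot)-f^0(t)$ have $C^s$ norm at most $Ca(1+\|\omega\|_{C^s})$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\iota(t)=b+1(t\le b)$. Both $Q_\eta-1$ and its time derivative are $O(|\eta|)$. Hence
\begin{equation}\label{size}
|\bar R-R_*|\le C|\eta|,\qquad|\bar R'-R_*'|\le\frac{C|\eta|\iota}b,\qquad|A'|\le\frac{C|\eta|\iota}{ab^2}\le Ca\iota,\qquad|B'|\le a\iota .
\end{equation}
In particular, $|A|+|B|\le Cab$. For small $a$ the densities $f_0,f_2$ are positive and bounded, and $S(1),R(1)\ge1/4$.

The densities \eqref{obs} differ from those of $P_*$ by $O(a\iota)$, and the completion probability differs by $O(ab)$. Since $\int\iota^2\le Cb$ and rounding the times cannot increase the divergence, (i) follows.

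For (iii), each derivative in $z_1$ brings a factor $a^2b^2$. The bounds \eqref{size} therefore hold for these derivatives with $a^2b^2$ in place of $|\eta|$, and $f^\eta-f^0$ has $C^s$ norm $O(a^2b^2)$. The product rule for H\"older norms gives (iii).

For (ii), note that $A(t^+)B'(t)=0$ almost everywhere, because $b/2$ is an examination time. Averaging \eqref{obs} over $w$ gives
\[
\bar h_1(t)=\bar h_2(t)=\bar R(t^+)f^\eta(t),\qquad\bar h_0(t)=-S^\eta(t^-)\bar R'(t)+B(t^-)A'(t).
\]
For $t>b/2$ we have $B(t^-)=ab/2$. Thus $\bar h_0(t)=-S^0(t^-)R_*'(t)$, which is the dropout density of $P_*$. For $t>b$ we have $\bar R(t^+)=R_*(t^+)Q_\eta(t^+)$. By the definition of $Q_\eta$, the densities $\bar h_1,\bar h_2$ then give each examination interval the same mass as under $P_*$. If $\delta=0$, they agree with those of $P_*$ pointwise.

Hence $EP_{\eta,w}$ and $P_*$ coincide on all dropouts and failures after $b$. On $[0,b]$ their densities differ by $O(|\eta|)$, so their completion probabilities differ by $O(b|\eta|)$. This proves (ii).
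\end{proof}

\begin{lemma}\label{lem5}
Let $P^{(1)}$ and $P^{(-1)}$ be two laws in $\cP$ with the same $(\beta,\Lambda)$ and the same covariate distribution, under which $Z_1$ is continuous. For any procedure and bounded loss, the supremum risk over the laws in $\cP$ with this $\beta$ is at least the risk under $n$ independent observations from $\bar P=(P^{(1)}+P^{(-1)})/2$. The same holds with $\cN_n$ in place of $\cP$.
\end{lemma}

\begin{proof}
Divide the range of $Z_1$ into $k$ intervals of equal probability. Give each interval an independent random sign $w$, and use on it the conditional law of $P^{(w)}$ given $Z$. The restrictions on $f_0,f_2,\pi$ are pointwise in $z$, so every resulting law lies in the class. Given covariates that fall in $n$ different intervals, the outcomes have the same distribution as under $\bar P$, after averaging over the signs. The covariates fail to do so with probability at most $n^2/k$. Let $k\to\infty$.
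\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1} (i)]
Condition on a first half for which Lemma~\ref{lem1} holds. Let $\cS$ consist of the index 0 and the support of $\beta$, and let $q=|\cS|$. Since $(q-1)C_1\rho\le M$, we have $q\rho\le c_1+M/C_1$, which we may take as small as needed.

\emph{Concentration.} Because $E(V|Z)\ge R(b|Z)\ge1/M$, the matrix $\Omega=E\nabla^2L(\theta_0)$ has its eigenvalues in $[c,C]$. Let $e_j$ be the coordinate vectors. Padding with zeros, define
\[
v_j=\Omega_{\cS\cS}^{-1}e_j\quad(j\in\cS),\qquad v_j=e_j-\Omega_{\cS\cS}^{-1}\Omega_{\cS j}\quad(j\notin\cS).
\]
Then $\|v_j\|_2\le C$. With probability at least $1-1/(2d)$, for all $v$ among the $e_j$ and $v_j$, and for $\xi=V$ and $\xi=|v^\top X|$,
\begin{equation}\label{conc}
|v^\top\nabla L(\theta_0)|+\|\{\nabla^2L(\theta_0)-\Omega\}v\|_\infty+\max_{j,l}|(\Pn-E)\xi X_jX_l|\le C\rho .
\end{equation}
Indeed, the first term is $|\Pn\zeta v^\top X|$. By Lemma~\ref{lem1} and (C2), its summands have mean $O(\rho)$ and $m$th absolute moment at most $m!\,C^mb^{1-m}$. Bernstein's inequality gives a deviation $C(\sqrt{\kappa/b}+\kappa/b)$. The other terms are centered averages of sub-Gaussian variables and are $O(\sqrt\kappa)$. A union bound over $O(d^3)$ events and \eqref{bal} give \eqref{conc}.

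Let $\theta,\theta'\in\Theta$ and $\Delta=\theta-\theta'$. If $\|\Delta\|_1^2\le18q\|\Delta\|_2^2$, then \eqref{gam}, \eqref{conc} and the smallness of $q\rho$ give
\begin{equation}\label{rsc}
\langle\nabla L(\theta)-\nabla L(\theta'),\Delta\rangle\ge c\|\Delta\|_2^2-C\rho\|\Delta\|_1^2\ge c_2\|\Delta\|_2^2 .
\end{equation}

\emph{The oracle estimator.} Let $\theta^o$ minimize $L$ over the points of $\Theta$ supported on $\cS$, and let $\Delta=\theta^o-\theta_0$. Optimality, \eqref{conc} and \eqref{rsc} give $c_2\|\Delta\|_2^2\le C\rho\|\Delta\|_1$. Therefore $\|\Delta\|_2\le C\sqrt q\rho$ and $\|\Delta\|_1\le Cq\rho<1$. So $\theta^o$ is interior to $\Theta$, and $\nabla_{\cS}L(\theta^o)=0$. A Taylor expansion with \eqref{gam}, \eqref{conc} and (C2) yields
\[
|v_j^\top\nabla L(\theta^o)-v_j^\top\Omega\Delta|\le C\big(\rho+\rho\|\Delta\|_1+\|\Delta\|_2^2+\rho\|\Delta\|_1^2\big)\le C_0\rho .
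\]
The left side equals $|\Delta_j|$ for $j\in\cS$, and $|\nabla_jL(\theta^o)|$ for $j\notin\cS$. Thus
\begin{equation}\label{orc}
\|\theta^o-\theta_0\|_\infty\le C_0\rho,\qquad\|\nabla L(\theta^o)\|_\infty\le C_0\rho .
\end{equation}
Take $C_\tau=\max(2C_0,2/c_2)$ and $C_1\ge C_0+2C_\tau^2$. Then $|\theta_j^o|\ge2C_\tau\tau$ on the support of $\beta$.

\emph{The iteration.} Let $\cM_m=(\cA_m\cap\cS)\cup(\cA_m^c\setminus\cS)$ be the set of misclassified indices, so that $|\cM_0|=q-1$. Suppose that $|\cM_{m-1}|\le q$, and now let $\Delta=\theta^{(m)}-\theta^o$. Convexity, the optimality of $\theta^{(m)}$ and \eqref{orc} give
\[
0\le\langle\nabla L(\theta^{(m)})-\nabla L(\theta^o),\Delta\rangle\le\tau\|\Delta_{\cM_{m-1}}\|_1-\tfrac\tau2\|\Delta_{\cA_{m-1}\setminus\cS}\|_1 .
\]
It follows that $\|\Delta\|_1\le3\|\Delta_{\cS\cup\cM_{m-1}}\|_1\le3\sqrt{2q}\|\Delta\|_2$. By \eqref{rsc}, $\|\Delta\|_2\le\tau|\cM_{m-1}|^{1/2}/c_2$. Every $j\in\cM_m$ has $|\Delta_j|\ge C_\tau\tau$, so $|\cM_m|\le|\cM_{m-1}|/4$.

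After $\lceil\log d\rceil$ steps no index is misclassified, and the next iterate equals $\theta^o$. The claim follows from \eqref{orc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1} (ii)]
Let $Z$ be uniform on $[-1,1]^d$, which satisfies (C2). Put $\epsilon=c_1\rho$ and $b_*=\max(\delta,\kappa^{1/5})$, so that $\rho=\sqrt{\kappa/b_*}+\mu$. The $j$th hypothesis, $1\le j\le d$, has $\beta=\epsilon e_j$, that is, $\eta=\epsilon z_j$.

For each $j$ we construct an average of two laws in $\cP$ with this $\beta$, whose $\chi^2$-divergence from a common law is at most $Cc_1^2\kappa$. For small $c_1$, the Kullback--Leibler divergence of $n$ observations is then at most $(\log d)/8$. By Fano's inequality, the average error probability is at least $1-1/8-\log2/\log d>1/2$. Lemma~\ref{lem5} then gives the claim.

Suppose first that $\mu\le\sqrt{\kappa/b_*}$, so that $b_*\epsilon^2\le4c_1^2\kappa$. If $b_*\ge1/4$, use \eqref{par}. Otherwise let $b=2(\kappa^{1/5})^+\in[2b_*,4b_*]$ and $a^2=\epsilon/b^2\le c_1$. Lemma~\ref{lem4} (ii), with $w=\pm1$, bounds the divergence by $Cb\epsilon^2\le Cc_1^2\kappa$.

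Suppose now that $\mu>\sqrt{\kappa/b_*}$, so that $|\eta|\le2c_1\mu$. For $w=\pm1$, take $R=R_*$ and
\[
F_1=F^\eta,\qquad F_2=(2+w/2)F^0-F^\eta,\qquad\pi=(1-\mu/2)\{1+(1-4w)(Q_\eta-1)\}.
\]
For small $c_1$ these satisfy (C3) and (C4). Averaging over $w$ gives
\[
E(F_1+F_2)=2F^0,\qquad E\pi=(1-\mu/2)Q_\eta,\qquad E\{\pi(2+w/2)\}=2(1-\mu/2).
\]
By the first identity, the averaged laws of the dropouts, the completions and the detected failures do not depend on $\eta$. The second gives the same conclusion for the failures recorded as cause 1. The third gives it for all failures with a recorded cause. These measures determine the observed law, so all $d$ averaged laws are identical.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2} (i)]
We may assume that $n$ is large. After enlarging $M$, we may also assume that $s\le d/4$. Let $c_\varepsilon$ be a small constant depending on $\varepsilon$.

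If $\delta\ge c_\varepsilon b_n$, minimize $L$ over $\Theta$ with $b=\delta$ and no penalty. Here $V$ indicates attendance at the first examination. Hence $E(\zeta|Z)=0$ and $E\|\nabla L(\theta_0)\|^2\le C/(n\delta)$. By \eqref{gam} and (C2), $L$ is uniformly strongly convex with probability tending to one. The error is therefore $O_p\{(n\delta)^{-1/2}\}$ uniformly, and $(n\delta)^{-1/2}\le c_\varepsilon^{-1/2}r_n$.

Otherwise let $b=(c_\varepsilon b_n)^+\le2c_\varepsilon b_n$, and let $\wh\cY^0$ be the dropout part of the measure in Lemma~\ref{lem3}. Let $N(t)$ indicate a cause 1 failure detected by time $t$, and let $\Pn$ now average over the whole sample. For a pair $\vartheta=(\beta,\Lambda)$ satisfying (C1), write $F_\vartheta$ for the CIF \eqref{model}. For examination times $t\le b$, define
\[
\Psi_t(\vartheta)=\Pn X\{F_\vartheta(t|Z)-N(t)\}-\int_{u\le t}x\{F_\vartheta(t|z)-F_\vartheta(u^-|z)\}\,\wh\cY^0(du,dz).
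\]
Let $\widetilde\vartheta=(\widetilde\beta,\widetilde\Lambda)$ minimize $\sup_t\|\Psi_t\|$ to within $1/n$ over a countable dense set of such pairs.

At the true $\vartheta$, $\Psi_t$ vanishes if $\Pn$ and $\wh\cY$ are replaced by $E$ and $\cY$. This is the formula for $E(N|Z)$ in the proof of Lemma~\ref{lem1}. Symmetrization and Doob's inequality give $E\sup_t\|(\Pn-E)XN(t)\|\le C\sqrt{b/n}$. For examination times $u$ and $t$,
\[
1(u\le t)\{F_1(t|z)-F_1(u^-|z)\}=\int_0^t1(u^-<v)f_1(v|z)\,dv .
\]
The rest of $\Psi_t(\vartheta)$ is therefore bounded, uniformly in $t$, by
\[
\int_0^b\Big\{\|(\Pn-E)Xf_1(v|Z)\|+\Big\|\int x\,1(u^-<v)f_1(v|z)\,(\wh\cY^0-\cY^0)(du,dz)\Big\|\Big\}dv .
\]
Applying Lemma~\ref{lem3} for each $v$, we obtain
\begin{equation}\label{psi}
E\big\{\sup_t\|\Psi_t(\vartheta)\|1_{\cG}\big\}\le C\sqrt{b/n}.
\end{equation}

Let $\theta_t=(\log\{\Lambda(t)/t\},\beta^\top)^\top$, define $\widetilde\theta_t$ likewise, and put $\Delta=\sup_tt\|\widetilde\theta_t-\theta_t\|$. By \eqref{gam}, $|F_{\widetilde\vartheta}-F_\vartheta|\le C\Delta$ at all examination times up to $b$. With probability tending to one, the smallest eigenvalue of $\Pn XX^\top$ is at least $1/(2M)$. In that case \eqref{gam} also gives $\sup_t\|\Pn X(F_{\widetilde\vartheta}-F_\vartheta)(t|Z)\|\ge c\Delta$. Therefore
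\[
(c-C\|\wh\cY\|)\Delta\le\sup_t\|\Psi_t(\widetilde\vartheta)-\Psi_t(\vartheta)\|\le2\sup_t\|\Psi_t(\vartheta)\|+1/n .
\]
By Lemma~\ref{lem3} and Markov's inequality, the first factor is at least $c/2$ with probability at least $1-\varepsilon/2$, provided $c_\varepsilon$ is small. Since $\Delta\ge b\|\widetilde\beta-\beta\|$, \eqref{psi} gives $\|\widetilde\beta-\beta\|\le C\varepsilon^{-1}(nb)^{-1/2}$ with probability at least $1-\varepsilon$. Finally, $(nb)^{-1/2}\le c_\varepsilon^{-1/2}r_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2} (ii)]
Let $Z$ be uniform. We test the law with outcome distribution $P_*$, for which $\beta=0$, against laws with $\beta=\epsilon e_1$. It suffices to find $\epsilon\asymp r_n$ and a mixture of $n$-fold products of such laws whose $\chi^2$-divergence from the null is at most $1/4$. If $\max(\delta,b_n)\ge1/4$, then $r_n\asymp n^{-1/2}$ and \eqref{par} suffices.

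Otherwise $s<d/4$. Let $b=2b_n^+$, so that $b_n\le b<1$ and $b\asymp\max(\delta,b_n)$. For a small constant $a_0$, put
\[
a=a_0(nb^5)^{-1/4},\qquad h=(b^3/n)^{1/d},\qquad\epsilon=a^2b^2=a_0^2(nb)^{-1/2}.
\]
By \eqref{bn}, $a\le ah^{-s}\le a_0$.

Choose a smooth function $\varphi$ supported in $(-1,1)^d$ with $\sum_{l\in\mathbb Z^d}\varphi(z-l)^2=1$. For independent random signs $\xi_l$, let
\[
\omega(z)=\sum_l\xi_l\,\varphi(z/h-l).
\]
Then $E\omega(z)=0$, $E\omega(z)^2=1$, $|\omega|\le2^{d/2}$ and $\|\omega\|_{C^s}\le Ch^{-s}$. Given $Z=z$, let the outcome have law $P_{\epsilon z_1,\omega(z)}$. By Lemma~\ref{lem4} (iii), all these laws belong to $\cP_s$ when $a_0$ is small.

Let $\omega'$ be an independent copy of $\omega$, and define
\[
J=2^{-d}\int\Big\langle\frac{dP_{\epsilon z_1,\omega(z)}}{dP_*}-1,\ \frac{dP_{\epsilon z_1,\omega'(z)}}{dP_*}-1\Big\rangle_{L_2(P_*)}dz .
\]
The divergence of the mixture satisfies $1+\chi^2=E(1+J)^n\le Ee^{nJ}$. By Lemma~\ref{lem4} (ii), $EJ\le Cb\epsilon^2$.

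Split $J$ into its integrals over the $O(h^{-d})$ lattice cubes of side $h$. By Lemma~\ref{lem4} (i), each is bounded by $Ca^2bh^d$. Each depends only on the signs at the vertices of its cube. Sorting the cubes by the parities of their coordinates gives $2^d$ classes, within which the integrals are independent. H\"older's inequality across the classes and Hoeffding's lemma within them yield
\[
1+\chi^2\le\exp(Cnb\epsilon^2+Cn^2a^4b^2h^d)=\exp(2Ca_0^4).
\]
A small $a_0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
\emph{Upper bound.} Take any sequence $P_n\in\cN_n$. The binary regression is correctly specified under $P_n$, with a parameter $\theta_n\to\theta_0$. Its log-likelihood has bounded derivatives of each order on $\Theta$. The expected log-likelihood converges uniformly to that under $P_0$, which has its unique maximum at the interior point $\theta_0$. The maximizer over $\Theta$ is therefore consistent.

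The score at $\theta_n$ has mean zero, and both its covariance and the negative expected Hessian tend to $\mathcal I$. A Taylor expansion and the Lindeberg theorem give $\sqrt n(\widetilde\beta-\beta)\to N(0,\Sigma)$ in distribution under $P_n$. Since the sequence was arbitrary, the maximum risk converges to $E\,\ell\{N(0,\Sigma)\}$.

\emph{Lower bound.} Given $Z$, let $H_{kj}$ denote the probability of an outcome of type $k\in\{0,1,2\}$ at the $j$th examination, where type 0 is dropout. For $\theta$ near $\theta_0$, define a law $\bar P_\theta$ of the observed data by changing $P_0$ as follows. Keep $H_{01}$, and multiply $H_{11}$ by $F_\theta/F_{\theta_0}$. Multiply every other outcome probability by $(1-F_\theta)/(1-F_{\theta_0})$. This is a smooth parametric model with the likelihood of the binary regression, so its information at $\theta_0$ is $\mathcal I$.

We show that $\bar P_\theta$ is the average of two laws of Section~\ref{sec:model}. From now on, $H_{kj}$ refers to $\bar P_\theta$, a subscript $j$ denotes the value at time $j\delta$, and $\eta=\|\theta-\theta_0\|>0$. Take $\beta$ from $\theta$, and rescale the baseline of $P_0$ by the constant for which $F_1(\delta|Z)=F_\theta(Z)$. This determines $F_1$. With $\bar F_{2,0}=0$, define
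\[
\bar R_j=\frac{H_{1j}}{F_{1,j}-F_{1,j-1}},\qquad\bar F_{2,j}-\bar F_{2,j-1}=\frac{H_{2j}}{\bar R_j},\qquad\bar S_j=1-F_{1,j}-\bar F_{2,j}.
\]
These quantities are within $O(\eta)$ of their values under $P_0$, and $\bar R_1=1-H_{01}$. Let $A_1=0$ and
\[
\sqrt\eta\,(A_j-A_{j-1})=H_{0j}-\bar S_{j-1}(\bar R_{j-1}-\bar R_j),\qquad j\ge2 .
\]
The right side vanishes at $\theta_0$ by \eqref{obs}. It is therefore $O(\eta)$, and $A_j=O(\sqrt\eta)$. For $w=\pm1$ and $j\ge1$, put
\[
F_{2,j}=\bar F_{2,j}+w\sqrt\eta,\qquad R_j=\bar R_j+wA_j .
\]
Averaging over $w$, we find that $R_j(F_{k,j}-F_{k,j-1})$ has mean $H_{kj}$ for $k=1,2$, and that $S_{j-1}(R_{j-1}-R_j)$ has mean $H_{0j}$. The two observed laws thus average to $\bar P_\theta$.

Realize these values of $F_{2,j}$ and $R_j$ by adding a constant to each of the densities $f_2,f_0$ of $P_0$ on each examination interval. The changes are uniformly $O(\sqrt\eta)$, so the distributions are valid for small $\eta$. For $\theta=\theta_0+v/\sqrt n$ with $v$ fixed, the changes are $O(n^{-1/4})$, and both laws lie in $\cN_n$ for large $n$. By Lemma~\ref{lem5}, the maximum risk over $\cN_n$ is eventually at least the risk under $\bar P_{\theta_0+v/\sqrt n}$.

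We now apply the local asymptotic minimax theorem \citep[Theorem 8.11]{vdV} to the model $\bar P_\theta$, which is differentiable in quadratic mean with nonsingular information. For every estimator sequence and bowl-shaped loss, it gives
\[
\sup_{\mathcal V}\ \liminf_{n\to\infty}\ \max_{v\in\mathcal V}E_{\bar P_{\theta_0+v/\sqrt n}}\,\ell\{\sqrt n(\widetilde\beta-\beta)\}\ge E\,\ell\{N(0,\Sigma)\},
\]
where $\mathcal V$ ranges over the finite subsets of $\mathbb R^{d+1}$. This completes the proof.
\end{proof}

\end{document}
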